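# Homotopies for Riccati equations of linear parabolic-like systems: scaling versus shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the steps that a homotopy needs if each exactly computed Riccati solution is to be a stabilizing initial guess for the next equation. The state weight is the identity, and $\kappa$ is the norm of the final solution.

For the homotopy that scales the reaction-convection term, we give heat equations in nearly square rectangles, with one actuator, that need at least $c\sqrt\kappa$ steps. We also give stabilizable ones for which no choice of steps works.

For the homotopy that removes a shift $\Lambda$, every stabilizable autonomous system needs only $O(1+n\log(1+\sqrt{\Lambda\kappa}/n))$ steps. Here $n$ counts the eigenvalues of the diffusion operator below a fixed multiple of $\Lambda$. This order is optimal in the abstract class considered. Dynamics with time-period $\varpi$ need at most $2\Lambda\varpi$ steps beyond this bound. For finite-dimensional discrete-time systems, we reduce the known bound on the number of stages of discount annealing from polynomial to logarithmic in the optimal cost.

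## 1. Introduction

Our model is the controlled equation

$$
\tfrac{\partial}{\partial t}y+(-\nu\Delta+\mathbf 1)y+ay+b\cdot\nabla y=\sum_{j=1}^{M_0}u_j1_{\omega_j}\tag{1.1}
$$

in a bounded domain $\Omega\subset\mathbb R^d$, smooth or convex, with Dirichlet or Neumann conditions and bounded coefficients $a,b$. Given a decay rate $\bar\mu\ge0$ and a control weight $\beta>0$, put

$$
A=-\nu\Delta+\mathbf 1,\qquad D=\bar\mu-a-b\cdot\nabla,\qquad X=-A+D,\qquad Bu=\beta^{-1/2}\sum_ju_j1_{\omega_j}.
$$

In the autonomous case the optimal feedback is obtained from the solution $\Pi\succeq0$ of

$$
X^*\Pi+\Pi X-\Pi BB^*\Pi+\mathbf 1=0.\tag{1.2}
$$

The Newton–Kleinman method for (1.2) is started from a feedback that is already stabilizing [6, 10]. To produce one, Rodrigues [11, Algorithm 1] follows the *scaling path* $-A+sD$, $0\le s\le1$, and uses each Riccati solution as the guess for the next value of $s$. The step size is left as an input. We ask how many steps are needed, and whether the choice of path matters.

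Let $\kappa=|\Pi|_{\mathcal L(H)}$, with $H=L^2(\Omega)$. Theorem 3.3 concerns one actuator in a rectangle whose aspect ratio is $1+O(\varepsilon)$. There $\kappa\le C\varepsilon^{-2}$, and the scaling path needs at least $c/\varepsilon$ steps, however they are chosen. After a small change of $a$ the system is still stabilizable, but the end of the path cannot be reached at all. This does not contradict [11], where solvability along the path is justified for sufficiently many suitably placed actuators.

We compare this with the *shifting path* $X-\sigma$, where $\sigma$ decreases from a number $\Lambda\ge|\bar\mu-a|_\infty+2\nu^{-1}|b|_\infty^2$ to $0$. For every stabilizable autonomous system,

$$
3+Cn\log\Bigl(1+\frac{\sqrt{\Lambda\kappa}}{n}\Bigr)\tag{1.3}
$$

steps suffice. Here $C$ is an absolute constant and $n\le C_\Omega(1+\Lambda/\nu)^{d/2}$. For the rectangles above this is $O(\log(1/\varepsilon))$.

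The main ingredient is Theorem 4.4: the closed-loop stability margin at $\sigma$ is at least half the distance from $\sigma$ to a set of $O(n)$ points. This holds however nonnormal $X$ is and however large $\kappa$ is. The bound (1.3) and its time-periodic version are in Theorem 4.5. Matrix examples in Theorem 4.7 show that (1.3) has the right order jointly in $n$ and $\Lambda\kappa$.

Shifted Riccati equations go back to [1]. Continuation in the shift, or in the discount factor for discrete time, is used to find stabilizing feedbacks in [3, 7, 9, 12]. The bounds known to us for the number of stages are polynomial in the optimal cost [9, 12]. They rest on using the cost as a Lyapunov function, which in our setting gives $O(1+\Lambda\kappa)$ steps. In particular, [9, Thm. 1] gives $64J^4\log(1/\gamma_0)$ stages, where $J$ is the trace of the Riccati matrix and $\gamma_0$ is the initial discount factor. For the same algorithm in $\mathbb R^n$, with its inexact solves, Theorem 5.1 gives $O(n\log(2J/\gamma_0))$.

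Some of our tools are classical. The curve of subspaces in section 4 is a version of the Hermann–Martin curve [8]. Lemma 4.2 is a standard small-area estimate, proved by the point selection used in [2]. Lemma 4.1 is in the spirit of the known relations between Riccati equations and the distance to uncontrollability [5].

*Contents.* Section 2 fixes the setting. Sections 3 and 4 treat the two paths, and section 5 treats discount annealing. Section 6 collects conclusions and open questions.

## 2. Riccati equations and admissible partitions

### 2.1. Assumptions

**Assumption 2.1.** $V\subseteq H$ are real separable Hilbert spaces, possibly finite-dimensional, with dense and compact inclusion. The operator $A\in\mathcal L(V,V')$ is given by $\langle Av,w\rangle=(v,w)_V$ and has eigenvalues $0<\alpha_1\le\alpha_2\le\cdots$. Further, $B\in\mathcal L(\mathbb R^{M_0},H)$.

**Assumption 2.2.** The operator $D(t)\in\mathcal L(V,V')$ is weakly measurable and $\varpi$-periodic in $t$. For some $\Lambda>0$,

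$$
|\langle D(t)v,w\rangle|\le\tfrac12\|v\|\,\|w\|,\qquad\text{where }\|v\|^2:=|v|_V^2+2\Lambda|v|_H^2 .
$$

**Assumption 2.3.** With $X=-A+D$, the pair $(X,B)$ is stabilizable. That is, $X+BK$ is stable for some bounded $\varpi$-periodic $K(t)\in\mathcal L(H,\mathbb R^{M_0})$.

"Stable" always means exponentially stable. For (1.1), the Cauchy–Schwarz inequality gives Assumption 2.2 with $\Lambda$ as in the introduction. Autonomous systems are included, with $\varpi$ arbitrary. Spaces are complexified when needed, with scalar products linear in the first argument. We put

$$
\Gamma:=2\cdot10^4,\qquad n:=\max\bigl\{1,\ \#\{j:\alpha_j\le\Gamma\Lambda\}\bigr\}.
$$

For (1.1), Weyl's law gives $n\le C_\Omega(1+\Lambda/\nu)^{d/2}$. We have not tried to optimize absolute constants.

### 2.2. The Riccati equation

We recall the following from linear-quadratic theory; see [4] and [11, sect. 2]. Let $Y$ be one of the operators on our paths, with $(Y,B)$ stabilizable. Then

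$$
\dot\Pi+Y^*\Pi+\Pi Y-\Pi BB^*\Pi+\mathbf 1=0
$$

has a unique bounded nonnegative mild solution $\Pi=\Pi[Y]$. It is periodic, and it is constant if $Y$ is. The operator $Y-BB^*\Pi$ is stable. Moreover, $(\Pi(0)v,v)_H$ is the minimum of $\int_0^\infty(|y|_H^2+|u|^2)\,dt$ subject to $\dot y=Yy+Bu$, $y(0)=v$.

For weak solutions of $\dot y_i=Yy_i+Bu_i+h_i$, with $u_i$ and $H$-valued $h_i$ locally square integrable, the equation gives

$$
\begin{aligned}
\tfrac{d}{dt}(\Pi y_1,y_2)={}&-(y_1,y_2)-(u_1,u_2)+(u_1+B^*\Pi y_1,\,u_2+B^*\Pi y_2)\\
&+(\Pi h_1,y_2)+(\Pi y_1,h_2).
\end{aligned}\tag{2.1}
$$

We set $\kappa:=\sup_t|\Pi[X](t)|_{\mathcal L(H)}$.

**Definition 2.4.** Let $(Y_s)$ be a path from a stable operator to $X$. A partition $s_0,\dots,s_N$ of its parameter interval, ordered from start to end, is *admissible* if

$$
Y_{s_{k+1}}-BB^*\Pi[Y_{s_k}]\quad\text{is stable for }0\le k<N.
$$

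We call $N$ the number of steps.

This is the requirement imposed on the initial guesses in [11]. By induction, it implies that the pair at every node is stabilizable.

## 3. The scaling path

### 3.1. A nearly square rectangle

Let $\vartheta\in\{0,\frac{20}9\}$ and $0<\varepsilon\le\tau$, where $\tau$ is a small constant fixed below. Put $\ell=\sqrt{1+\varepsilon}$ and $\tau'=\tau+\vartheta\varepsilon$. In (1.1) take Neumann conditions, $\nu=\beta=M_0=1$, $b=0$, and

$$
\begin{gathered}
\Omega=(0,\pi)\times(0,\tfrac\pi\ell),\qquad \omega_1=(0,\tfrac\pi2)\times(0,\tfrac{\pi}{3\ell}),\\
\bar\mu-a=\tfrac52+\tau\cos2x_1+\ell^2\tau'\cos2\ell x_2 .
\end{gathered}\tag{3.1}
$$

Let $h(r)=\partial_x^2+r\cos2x$ in $(0,\pi)$, with Neumann conditions. A unitary rescaling of $x_2$ turns $X_s=-A+sD$ and $B$ into

$$
X_s=h(s\tau)\otimes\mathbf 1+\ell^2\,\mathbf 1\otimes h(s\tau')+\tfrac52s-1,\qquad Bu=u\Phi,\qquad \Phi=\ell^{-1/2}1_{(0,\pi/2)\times(0,\pi/3)},
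$$

acting in $L^2((0,\pi)^2)$. We use this notation for $\varepsilon=0$ as well.

The two largest eigenvalues of $h(r)$ are simple. Their difference $G(r)$ and their normalized eigenfunctions $f_0(r),f_1(r)$ are analytic near $r=0$. The function $f_0$ is even about $\pi/2$, and $f_1$ is odd. First-order perturbation gives

$$
G=1-\tfrac r2+O(r^2),\quad f_0\propto1+\tfrac r4\cos2x+O(r^2),\quad f_1\propto\cos x+\tfrac r{16}\cos3x+O(r^2).\tag{3.2}
$$

The three leading eigenfunctions of $X_s$ are $e_0=f_0\otimes f_0$, $e_1=f_1\otimes f_0$ and $e_2=f_0\otimes f_1$. Their eigenvalues are

$$
\lambda_0=\tfrac52s-1+O(\tau),\qquad\lambda_1=\lambda_0-G(s\tau),\qquad\lambda_2=\lambda_0-\ell^2G(s\tau').
$$

The splitting $\mathfrak d:=\lambda_1-\lambda_2$ satisfies

$$
\mathfrak d(s)=\varepsilon\bigl(1-\tfrac{\vartheta s}2+O(\tau)\bigr),\qquad|\mathfrak d'(s)|\le C\varepsilon.\tag{3.3}
$$

For small $\tau$ we therefore have the following:

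- the rest of the spectrum lies below $-\frac14$ for all $s\in[0,1]$;
- $\lambda_1,\lambda_2\ge\frac1{10}$ for $s\in I:=[\frac{17}{20},1]$;
- $\mathfrak d>0$ on $[0,\frac{17}{20}]$ when $\varepsilon>0$.

The numbers $\Phi_i=(\Phi,e_i)$ are bounded below by a positive constant. Write $(\Phi_1,\Phi_2)=\varrho(\sin\theta,\cos\theta)$ with $0<\theta<\frac\pi2$, and put

$$
\phi=\sin\theta\,e_1+\cos\theta\,e_2,\qquad w=\cos\theta\,e_1-\sin\theta\,e_2 .
$$

Then $w(s)\perp\Phi$. The example works because this almost uncontrollable direction turns with $s$. Indeed, for $\varepsilon=0$ we have $\tan\theta(s)=Q(s\tau)$, where by (3.2)

$$
Q=\frac{\int_0^{\pi/2}f_1\,\int_0^{\pi/3}f_0}{\int_0^{\pi/2}f_0\,\int_0^{\pi/3}f_1},\qquad(\log Q)'(0)=\frac{3\sqrt3}{16\pi}-\frac1{48}>0 .
$$

By parity, again for $\varepsilon=0$,

$$
(w(s),\phi(s'))=\chi\sin(\theta(s')-\theta(s)),\qquad\chi=\prod_{i=0,1}\bigl(f_i(s\tau),f_i(s'\tau)\bigr).
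$$

We fix $\tau$ so small that $\theta'>0$ and $\chi>0$ on $[0,1]$, and that the error term $O(\tau)$ in (3.3) is less than $\frac1{20}$ in modulus.

Let $w[s,s']=\frac{w(s)-w(s')}{s-s'}$, extended by $w'(s)$ on the diagonal. It is continuous in $(\varepsilon,s,s')$, and

$$
(w[s,s'],\phi(s'))\ne0\qquad\text{for }\varepsilon=0\text{ and all }s,s'\in[0,1].\tag{3.4}
$$

### 3.2. A restriction on the step size

**Lemma 3.1.** *Let $\varepsilon>0$ be small. The pair $(X_s,B)$ is stabilizable if and only if $\mathfrak d(s)\neq0$. In that case, with $C$ independent of $\varepsilon$ and $s$,*

$$
(\Pi[X_s]v,v)\le C\bigl(|v|^2+\mathfrak d(s)^{-2}(v,w(s))^2\bigr).\tag{3.5}
$$

*Proof.* If $\mathfrak d(s)=0$, then $s\in I$ and $w(s)$ is an unstable eigenfunction orthogonal to $\Phi$. So the pair is not stabilizable.

Otherwise, the coordinates $\zeta_0=(y,e_0)$, $\zeta_1=(y,\phi)$ and $\zeta_2=(y,w)/\mathfrak d$ satisfy

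$$
\begin{aligned}
\dot\zeta_0&=\lambda_0\zeta_0+\Phi_0u,\\
\dot\zeta_1&=(\lambda_2+\mathfrak d\sin^2\theta)\zeta_1+\mathfrak d^2\sin\theta\cos\theta\,\zeta_2+\varrho u,\\
\dot\zeta_2&=\sin\theta\cos\theta\,\zeta_1+(\lambda_2+\mathfrak d\cos^2\theta)\zeta_2 .
\end{aligned}
$$

The coefficients are continuous up to $\varepsilon=0$. There the system consists of a scalar equation and a Jordan block with a different eigenvalue, and it is controllable for every $s\in[0,1]$. By compactness, for small $\varepsilon$ we can steer $\zeta$ to zero in unit time with $|u|_{L^2}\le C|\zeta(0)|$. The remaining component of $y$ is governed by a self-adjoint operator with spectrum below $-\frac14$. Hence this control, extended by zero, has cost bounded as in (3.5). $\square$

**Lemma 3.2.** *There is $C_0$ such that the following holds for all small $\varepsilon>0$. Let $s\in[0,1]$ with $\mathfrak d(s)\ne0$, and let $s'\in I$. If $X_{s'}-BB^*\Pi[X_s]$ is stable, then $|s-s'|\le C_0|\mathfrak d(s')|$.*

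*Proof.* Suppose not. Then there is a sequence of such triples $(\varepsilon,s,s')$ with $\varepsilon\to0$, $s\neq s'$ and $\mathfrak d(s')/(s-s')\to0$. Stability implies $\mathfrak d(s')\ne0$.

The feedback is $u=-(y,K)$ with $K=\Pi[X_s]\Phi$. Write $K=kw(s)+K^\perp$ with $K^\perp\perp w(s)$. Since $\Phi\perp w(s)$, estimate (3.5) and the Cauchy–Schwarz inequality for the form of $\Pi[X_s]$ give $|K^\perp|\le C$. With $\Theta=1+|k||s-s'|$ we have

$$
K=kw(s')+\Theta\widetilde K,\qquad\widetilde K=\Theta^{-1}\bigl(k(s-s')w[s,s']+K^\perp\bigr),
$$

and $\widetilde K$ is bounded. Along a subsequence, $s\to s_\infty$, $s'\to s'_\infty$, $\Theta^{-1}\to\iota\in[0,1]$ and $\widetilde K\rightharpoonup\widetilde K_\infty$. If $\iota=0$, then $\widetilde K_\infty=\pm w[s_\infty,s'_\infty]$.

Consider the function

$$
F(z)=\Theta^{-1}\Bigl(1+\bigl((z-X_{s'})^{-1}\Phi,K\bigr)\Bigr)\prod_{i=0}^2(z-\lambda_i(s')),
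$$

which is holomorphic in $\operatorname{Re}z>0$. Each of its zeros is a closed-loop eigenvalue. An eigenvector is $(z-X_{s'})^{-1}\Phi$ if $z$ is none of the $\lambda_i$. It is $e_i$ if $z=\lambda_i$, because then $(e_i,K)=0$. So $F$ has no zeros in $\operatorname{Re}z>0$.

With all quantities evaluated at $s'$,

$$
\bigl((z-X_{s'})^{-1}\Phi,w\bigr)=\frac{\varrho\,\mathfrak d\sin\theta\cos\theta}{(z-\lambda_1)(z-\lambda_2)},\qquad\frac{|k\,\mathfrak d|}{\Theta}\le\frac{|\mathfrak d|}{|s-s'|}\to0 .
$$

The resolvent depends continuously on $(\varepsilon,s')$. Hence $F$ converges locally uniformly to

$$
F_\infty(z)=(z-\lambda_0)(z-\lambda_1)^2\Bigl(\iota+\bigl((z-X_\infty)^{-1}\Phi,\widetilde K_\infty\bigr)\Bigr),
$$

where $X_\infty$, $\Phi$ and the $\lambda_i$ correspond to $\varepsilon=0$ and $s'_\infty$.

The resolvent of the self-adjoint operator $X_\infty$ has simple poles. So $F_\infty$ vanishes at $\lambda_1\ge\frac1{10}$.

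However, $F_\infty\not\equiv0$. If $\iota>0$, the last factor tends to $\iota$ as $z\to+\infty$. If $\iota=0$, its residue at $\lambda_1$ is $\pm\varrho\,(\phi(s'_\infty),w[s_\infty,s'_\infty])$, which is nonzero by (3.4). This contradicts Hurwitz's theorem. $\square$

**Theorem 3.3.** *There are $c,C>0$ such that the following holds for the data (3.1) and all small $\varepsilon>0$.*

*(i) If $\vartheta=0$, then all pairs $(X_s,B)$ are stabilizable and $\sup_s|\Pi[X_s]|_{\mathcal L(H)}\le C\varepsilon^{-2}$. Every admissible partition of the scaling path has at least $c/\varepsilon$ steps.*

*(ii) If $\vartheta=\frac{20}9$, then $(X,B)$ is stabilizable and $\kappa\le C\varepsilon^{-2}$. The scaling path has no admissible partition.*

*Proof.* In case (i), (3.3) gives $\frac\varepsilon2\le\mathfrak d\le2\varepsilon$, so Lemma 3.1 applies for every $s$. By Lemma 3.2, the steps ending in $I$ have length at most $2C_0\varepsilon$. These steps cover $I$.

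In case (ii), (3.3) gives $\mathfrak d(\frac{17}{20})>0$ and $\mathfrak d(1)\le-\frac\varepsilon{18}$. Lemma 3.1 gives the first assertion, and $\mathfrak d(s_*)=0$ for some $s_*\in I$. An admissible partition would have consecutive nodes $s<s_*\le s'$. Then Lemma 3.2 and (3.3) would give

$$
s'-s_*<s'-s\le C_0|\mathfrak d(s')|\le C_0C\varepsilon(s'-s_*),
$$

which is impossible for small $\varepsilon$. $\square$

## 4. The shifting path

Assumptions 2.1–2.3 are in force. The operator $X-\Lambda$ is stable, since $\langle(X-\Lambda)v,v\rangle\le-\frac12|v|_V^2$. For $\sigma\ge0$ the pair $(X-\sigma,B)$ is stabilizable, and we write $\Pi_\sigma=\Pi[X-\sigma]$.

Define the *margin* $m(\sigma)\in(0,\infty]$ by letting $e^{-m(\sigma)\varpi}$ be the spectral radius of the period map of $X-\sigma-BB^*\Pi_\sigma$. In the autonomous case, $-m(\sigma)$ is the closed-loop spectral abscissa. A step from $\sigma$ to $\sigma'$ is admissible if and only if

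$$
\sigma-\sigma'<m(\sigma).\tag{4.1}
$$

### 4.1. Closed-loop exponents and orthogonality

Let $\mathbb T=\mathbb R/\varpi\mathbb Z$, $\mathcal H=L^2(\mathbb T,H)$ and $\mathcal K=\mathcal H\times L^2(\mathbb T,\mathbb C^{M_0})$. For $z\in\mathbb C$ put

$$
\mathcal N(z)=\{(x,u)\in\mathcal K:\ x\in L^2(\mathbb T,V),\ \ \dot x+zx=Xx+Bu\}.
$$

Period maps are compact, by the Aubin–Lions lemma. So if $m=m(\sigma)<\infty$, the closed loop has a solution $e^{\lambda t}v(t)$ with $v\ne0$ periodic and $\operatorname{Re}\lambda=-m$. Any multiple of $2\pi i/\varpi$ may be added to $\lambda$.

**Lemma 4.1.** *Let $\sigma>0$ and $m=m(\sigma)<\infty$. Let $\lambda$ be as above and put $c=\sigma+i\operatorname{Im}\lambda$. Then $\mathcal N(c-m)$ contains a nonzero vector orthogonal to $\mathcal N(c+m)$. Moreover, $m\ge\sqrt{2\sigma/\kappa}$.*

*Proof.* Put $p=\Pi_\sigma v$ and $\xi=(v,-B^*p)$, so that $\xi\in\mathcal N(c-m)$. Suppose that $\eta=(x,u)\in\mathcal K$ and $h\in\mathcal H$ satisfy

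$$
\dot x+(c+m)x=Xx+Bu+h.
$$

Apply (2.1) with $Y=X-\sigma$ to $y_1=e^{\lambda t}v$ and $y_2=e^{-\bar\lambda t}x$. The product $(\Pi_\sigma y_1,y_2)$ is periodic, so integration over a period gives

$$
(\xi,\eta)_{\mathcal K}=(p,h)_{\mathcal H}.\tag{4.2}
$$

The choice $h=0$ proves the first claim.

The choice $\eta=\xi$, $h=2mv$ gives $|\xi|^2=2m(p,v)$. Hence $p\ne0$ and $|\xi-m(p,0)|=m|p|$.

Now let $\eta=(x,u)$ be the periodic solution of

$$
\dot x+cx=Xx+Bu+p,\qquad u=-B^*\Pi_0x.
$$

It exists because $X-BB^*\Pi_0-c$ is stable. Formula (4.2) with $h=p+mx$ gives

$$
|p|^2=(\xi-m(p,0),\eta)\le m|p||\eta|.
$$

Next apply (2.1) with $Y=X$, $y_1=y_2=x$ and $h_1=h_2=p-cx$. This gives

$$
|\eta|^2=2\operatorname{Re}(\Pi_0p,x)-2\sigma(\Pi_0x,x)\le\frac{(\Pi_0p,p)}{2\sigma}\le\frac{\kappa|p|^2}{2\sigma}.
$$

The last two inequalities prove the second claim. $\square$

### 4.2. An area estimate

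By Lemma 4.1, a small margin forces $\mathcal N(z)$ to turn through a right angle over a short distance. We show that each such turn uses a fixed amount of area, and that the total area is limited.

Let $f$ be holomorphic with values in a Hilbert space. Wherever $f\ne0$, define $g_f\ge0$ by

$$
g_f^2=\frac{|f|^2|f'|^2-|(f',f)|^2}{|f|^4}=\tfrac14\Delta\log|f|^2 .
$$

Then $g_f$ is the speed of $f$ in the Fubini–Study distance $\arccos\frac{|(f_1,f_2)|}{|f_1||f_2|}$.

**Lemma 4.2.** *Let $f$ be holomorphic and zero-free near the disc $|z-c|\le2m$. If the distance between $f(c-m)$ and $f(c+m)$ is at least $\pi/3$, then*

$$
\int_{|z-c|<2m}g_f^2\ge\tfrac19 .
$$

*Proof.* Somewhere on the segment $[c-m,c+m]$ we have $g_f\ge\pi/(6m)$. So the maximum of $(2m-|z-c|)g_f(z)$ over the disc exceeds $\frac12$. Let it be attained at $z_*$, and put $g_*=g_f(z_*)$ and $\rho=1/(4g_*)$.

Then $\rho\le\frac12(2m-|z_*-c|)$, and maximality gives $g_f\le2g_*$ for $|z-z_*|\le\rho$. On this smaller disc, $f$ stays within distance $\frac12$ of $e=f(z_*)/|f(z_*)|$. There we can write $f/(f,e)=e+\varphi$, with $\varphi\perp e$ holomorphic and $|\varphi|\le\tan\frac12$.

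We have $g_f\ge|\varphi'|/(1+|\varphi|^2)$ and $|\varphi'(z_*)|=g_*$. Since $|\varphi'|^2$ is subharmonic, the integral is at least

$$
\cos^4(\tfrac12)\,\pi\rho^2g_*^2=\tfrac\pi{16}\cos^4(\tfrac12)>\tfrac19.\qquad\square
$$

**Lemma 4.3.** *Let $\Lambda\varpi\ge1$ and $\mathbb D=\{z:|z-2\Lambda|<6\Lambda\}$. There is a holomorphic function $f$ on $\mathbb D$, with values in a Hilbert space, such that:*

*(a) $\int_{\mathbb D}g_f^2\le13\,\Gamma n\Lambda\varpi$;*

*(b) $f(z)\ne0$ if $\operatorname{Re}z\ge0$;*

*(c) if $z_1,z_2\in\mathbb D$ have nonnegative real parts and a nonzero vector of $\mathcal N(z_1)$ is orthogonal to $\mathcal N(z_2)$, then $f(z_1)$ and $f(z_2)$ are at distance at least $\pi/3$.*

*Proof. Step 1: splitting the resolvent.* Let $S_0=(\partial_t+2\Lambda-X)^{-1}\in\mathcal L(\mathcal H)$, and let $x=S_0h$. In this step, $\|\cdot\|$ and its dual norm $\|\cdot\|_*$ are taken in $L^2(\mathbb T)$.

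Testing the equation with $x$ gives $\frac12\|x\|^2\le|h||x|$. Hence $\|x\|\le\sqrt{2/\Lambda}\,|h|$ and $|x|\le|h|/\Lambda$. It follows that

$$
q:=(\partial_t+A+2\Lambda)x=h+Dx\qquad\text{satisfies}\qquad\|q\|_*\le\sqrt{2/\Lambda}\,|h| .
$$

Expand in the eigenfunctions of $A$ and the time frequencies $\varsigma\in\frac{2\pi}\varpi\mathbb Z$. With $a_j=\alpha_j+2\Lambda$, the coefficients satisfy

$$
|\hat x_{j\varsigma}|^2=\frac{|\hat q_{j\varsigma}|^2}{|a_j+i\varsigma|^2}\le\frac{1}{|a_j+i\varsigma|}\,\frac{|\hat q_{j\varsigma}|^2}{a_j}.
$$

Let $P$ be the orthogonal projection onto the modes with $\alpha_j\le\Gamma\Lambda$ and $|\varsigma|\le\Gamma\Lambda$. Its rank is at most $n(1+\Gamma\Lambda\varpi/\pi)\le\Gamma n\Lambda\varpi$, and

$$
|(\mathbf 1-P)S_0|_{\mathcal L(\mathcal H)}\le\frac{\sqrt{2/\Gamma}}{\Lambda}=\frac1{100\Lambda}.
$$

On $\mathcal K$ define $S(x,u)=(S_0x,0)$, $S_1(x,u)=(PS_0x,0)$ and $S_2=S-S_1$.

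*Step 2: the function $f$.* Let $\zeta=z-2\Lambda$ with $|\zeta|\le12\Lambda$. Put $\mathcal N_0=\mathcal N(2\Lambda)$, which is the closed subspace of pairs $(S_0Bu,u)$. Then

$$
\mathcal N(z)=\{\xi\in\mathcal K:(\mathbf 1+\zeta S)\xi\in\mathcal N_0\}.
$$

The operator $E(z)=\mathbf 1+\zeta S_2$ satisfies $|E-\mathbf 1|\le\frac18$, and $\mathbf 1+\zeta S=(\mathbf 1+\zeta S_1E^{-1})E$. Put

$$
\mathcal K_0=\mathcal N_0+\operatorname{ran}S_1,\qquad\mathcal F=\mathcal K_0\ominus\mathcal N_0,\qquad r=\dim\mathcal F\le\Gamma n\Lambda\varpi.
$$

With $P_{\mathcal F}$ the orthogonal projection onto $\mathcal F$, define

$$
W(z)=P_{\mathcal F}\bigl(\mathbf 1+\zeta S_1E(z)^{-1}\bigr)\big|_{\mathcal K_0}\in\mathcal L(\mathcal K_0,\mathcal F).
$$

A vector $\xi$ belongs to $\mathcal K_0$ if and only if $(\mathbf 1+\zeta S_1E^{-1})\xi$ does. Hence

$$
\ker W(z)=E(z)\mathcal N(z).\tag{4.3}
$$

Let $f(z)$ be the exterior product of the $r$ components of $W(z)$ in an orthonormal basis of $\mathcal F$, with $f=1$ if $r=0$. This function is holomorphic, and $(f(z_1),f(z_2))=\det W(z_1)W(z_2)^*$.

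*Step 3: property (a).* We have $|f(2\Lambda)|=1$ and $|W|\le1+12\cdot\frac87<15$. Apply Jensen's formula to the subharmonic function $\log|f|^2$ on the disc $|\zeta|\le12\Lambda$. This gives

$$
\frac{\log2}{2\pi}\int_{\mathbb D}4g_f^2\le2r\log15,
$$

and therefore $\int_{\mathbb D}g_f^2\le13r$.

*Step 4: property (b).* Let $\operatorname{Re}z\ge0$ and $h\in\mathcal H$. The feedback $u=-B^*\Pi_0x$ provides a periodic solution $\eta=(x,u)$ of $\dot x+zx=Xx+Bu+h$. This equation says that

$$
(\mathbf 1+\zeta S)\eta-(S_0h,0)\in\mathcal N_0.
$$

So $\operatorname{ran}(\mathbf 1+\zeta S)+\mathcal N_0$ contains $\operatorname{ran}S$. It then contains every $\psi\in\mathcal K$, because $\psi=(\mathbf 1+\zeta S)\psi-\zeta S\psi$.

In particular, each $\psi\in\mathcal F$ equals $(\mathbf 1+\zeta S_1E^{-1})\xi$ modulo $\mathcal N_0$ for some $\xi$. Necessarily $\xi\in\mathcal K_0$ and $W(z)\xi=\psi$. Thus $W(z)$ is onto, and $f(z)\ne0$.

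*Step 5: property (c).* Let $\xi_1\in\mathcal N(z_1)$ be the given vector, and let $\xi_2\in\mathcal N(z_2)$. From $|E-\mathbf 1|\le\frac18$ we get

$$
|(E(z_1)\xi_1,E(z_2)\xi_2)|\le\tfrac{17}{64}|\xi_1||\xi_2|\le\tfrac{17}{49}|E(z_1)\xi_1|\,|E(z_2)\xi_2|.
$$

By (4.3), some unit vector $\xi\in\ker W(z_1)$ has a projection onto $\ker W(z_2)$ of norm less than $\frac12$.

Let $\mathcal R_i=\mathcal K_0\ominus\ker W(z_i)$. Both spaces have dimension $r$, by Step 4. The normalized projection $e$ of $\xi$ onto $\mathcal R_2$ satisfies $|(e,\xi)|\ge\frac{\sqrt3}2$. Since $\xi\perp\mathcal R_1$, the projection of $e$ onto $\mathcal R_1$ has norm at most $\frac12$.

The orthogonal projection $\mathcal R_2\to\mathcal R_1$ is therefore a contraction with a singular value at most $\frac12$. The product of its singular values equals $|(f(z_1),f(z_2))|/(|f(z_1)||f(z_2)|)$, which is thus at most $\frac12$. $\square$

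### 4.3. The margin and the number of steps

**Theorem 4.4.** *Let Assumptions 2.1–2.3 hold, with $\Lambda\varpi\ge1$. There is a nonempty set $Z\subset[0,\Lambda]$ of at most $C_1n$ points, where $C_1$ is an absolute constant, such that for all $\sigma\in(0,\Lambda]$*

$$
m(\sigma)\ge\min\Bigl\{\tfrac12\operatorname{dist}(\sigma,Z),\ \tfrac1\varpi\Bigr\}\qquad\text{and}\qquad m(\sigma)\ge\sqrt{2\sigma/\kappa}.
$$

*For autonomous systems, $Z$ can be chosen so that $m(\sigma)\ge\frac12\operatorname{dist}(\sigma,Z)$.*

*Proof.* The second inequality is in Lemma 4.1. For the first, take $f$ from Lemma 4.3 and let $M(q)$ be the integral of $g_f^2$ over $\mathbb D\cap\{\operatorname{Re}z<q\}$. The function $M$ is continuous and nondecreasing.

For each positive multiple of $\Lambda\varpi/18$ attained by $M$, mark the first point at which it is attained. By Lemma 4.3(a), at most $234\,\Gamma n$ points are marked. Move each of them to the nearest point of $[0,\Lambda]$, add the point $0$, and call the resulting set $Z$.

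Let $m=m(\sigma)$. If $m>\sigma/2$ or $m>1/\varpi$, there is nothing to prove, so assume otherwise. At least $\lfloor\Lambda\varpi\rfloor\ge\Lambda\varpi/2$ of the exponents $\lambda+2\pi ij/\varpi$ have imaginary part in $[-\pi\Lambda,\pi\Lambda]$. Each of them gives a centre $c$ as in Lemma 4.1.

The discs $|z-c|\le2m$ are disjoint, since $4m<2\pi/\varpi$. They lie in $\mathbb D\cap\{\operatorname{Re}z\ge0\}$, since $2m\le\sigma$ and $2+\pi<6$. By Lemmas 4.1–4.3, the integral of $g_f^2$ over each disc is at least $\frac19$. Hence

$$
M(\sigma+2m)-M(\sigma-2m)\ge\Lambda\varpi/18 .
$$

So $[\sigma-2m,\sigma+2m]$ contains a marked point, and $\operatorname{dist}(\sigma,Z)\le2m$.

For autonomous systems, take $\varpi=1/\Lambda$. $\square$

The step rule is

$$
\sigma_0=\Lambda,\qquad\sigma_{k+1}=\max\{0,\ \sigma_k-\tfrac12m(\sigma_k)\}.\tag{4.4}
$$

It is admissible by (4.1), and it requires no knowledge of $\kappa$, $n$ or $Z$.

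**Theorem 4.5.** *Let Assumptions 2.1–2.3 hold. The rule (4.4) reaches $0$ after $N$ steps, where*

$$
N\le3+2\Lambda\varpi+Cn\log\Bigl(1+\frac{\sqrt{\Lambda\kappa}}n\Bigr)\qquad\text{and}\qquad N\le1+3\sqrt{\Lambda\kappa}.
$$

*Here $C$ is an absolute constant. For autonomous systems the term $2\Lambda\varpi$ can be omitted.*

*Proof.* Let $\varpi'$ be the least multiple of $\varpi$ with $\Lambda\varpi'\ge1$, so that $\Lambda\varpi'\le1+\Lambda\varpi$. For autonomous systems take $\varpi'=1/\Lambda$. Let $Z$ be given by Theorem 4.4 for the period $\varpi'$. Put

$$
t_k=\sqrt{\kappa\sigma_k},\qquad T=\sqrt{\Lambda\kappa},\qquad Z'=\{\sqrt{\kappa q}:q\in Z\},\qquad\rho(t)=1+\operatorname{dist}(t,Z').
$$

Every step with $\sigma_{k+1}>0$ satisfies

$$
t_k-t_{k+1}=\frac{\kappa\,m(\sigma_k)}{2(t_k+t_{k+1})}\ge\frac{\kappa\,m(\sigma_k)}{4t_k}\ge\frac{\sqrt2}4 .\tag{4.5}
$$

This proves the second bound.

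At most $2\Lambda\varpi'$ of these steps have $m(\sigma_k)\ge1/\varpi'$. For the others, Theorem 4.4 gives

$$
\kappa\,m(\sigma_k)\ge\tfrac12\min_{t\in Z'}|t_k^2-t^2|\ge\tfrac12t_k\operatorname{dist}(t_k,Z').
$$

Together with (4.5), this yields $t_k-t_{k+1}\ge\rho(t_k)/16$. Since $\rho$ is $1$-Lipschitz, each of these steps satisfies

$$
\int_{t_{k+1}}^{t_k}\frac{dt}{\rho(t)}\ge\log\tfrac{17}{16}.
$$

The set where $\rho\le1+s$ has measure at most $2C_1ns$. By rearrangement,

$$
\int_0^T\frac{dt}{\rho(t)}\le\int_0^T\frac{dt}{1+t/(2C_1n)}\le2C_1n\log\Bigl(1+\frac Tn\Bigr).
$$

Adding the two kinds of steps and the last step gives the first bound. $\square$

**Corollary 4.6.** *For both families in Theorem 3.3, the rule (4.4) with $\Lambda=3$ takes $O(\log(1/\varepsilon))$ steps.*

*Proof.* We have $|\bar\mu-a|_\infty\le3$ and $\kappa\le C\varepsilon^{-2}$, and $n$ is bounded independently of $\varepsilon$. $\square$

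*Remark.* A conforming Galerkin discretization satisfies Assumption 2.2 with the same $\Lambda$. By the min-max principle, its $n$ is no larger. If the discrete pair is stabilizable, the bounds of Theorem 4.5 therefore depend on the mesh only through the discrete $\kappa$.

### 4.4. Optimality

**Theorem 4.7.** *Let $n\ge1$ be an integer and let $T\ge9$. There is an autonomous system satisfying Assumptions 2.1–2.3, with $\dim H\le n$ and $\sqrt{\Lambda\kappa}\le T$, such that every admissible partition of the shifting path has*

$$
N\ge\tfrac1{18}\,n\log(1+T/n).
$$

*Every admissible partition with equal steps has $N>T/3$.*

*Proof.* Put $\varepsilon=3/T$ and $k=\min\{n,\lfloor T/9\rfloor\}$. Take

$$
H=\mathbb R^k,\qquad A=\mathbf 1,\qquad X=\operatorname{diag}(\tfrac1k,\tfrac2k,\dots,1),\qquad B=\varepsilon\mathbf 1,\qquad\Lambda=2.
$$

The Riccati equations decouple into scalar ones. Solving them gives $\kappa\le3\varepsilon^{-2}$ and

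$$
m(\sigma)=\min_j\sqrt{(\sigma-j/k)^2+\varepsilon^2}\le\min_j|\sigma-j/k|+\varepsilon .
$$

Fix $j$, and let $d_1<d_2<\cdots$ be the distances from $j/k$ to the nodes in $[0,j/k]$. By (4.1), $d_1<\varepsilon$ and $d_{i+1}<2d_i+\varepsilon$. Hence $d_i<(2^i-1)\varepsilon$.

The last node is at distance at least $1/k$, and $k\varepsilon\le\frac13$. So the number of nodes in $(\frac{j-1}k,\frac jk]$ is at least

$$
\log_2\Bigl(1+\frac1{k\varepsilon}\Bigr)-1\ge\tfrac12\log_2\Bigl(1+\frac T{3k}\Bigr)\ge1 .
$$

Now sum over $j$. If $k=n$, we get $N\ge\frac n6\log(1+T/n)$. Otherwise $N\ge k\ge T/18\ge\frac n{18}\log(1+T/n)$.

Finally, for $j=k$ we have $d_2-d_1<2\varepsilon$. So equal steps require $N>\Lambda/(2\varepsilon)=T/3$. $\square$

## 5. Inexact solves: discount annealing

We now turn to the finite-dimensional setting of [9], where a different argument allows inexact solves.

Consider a stabilizable system $x_{t+1}=\mathbf Ax_t+\mathbf Bu_t$ in $\mathbb R^n$, with weights $\mathbf Q\succeq\mathbf 1$ and $\mathbf R\succ0$. For $0<\gamma\le1$, let $P(K,\gamma)$ be the matrix of the cost

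$$
\sum_{t\ge0}\gamma^t\bigl(x_t^\top\mathbf Qx_t+u_t^\top\mathbf Ru_t\bigr)
$$

under the feedback $u_t=Kx_t$. Let $P_\star(\gamma)$ be the optimal cost matrix, which is nondecreasing in $\gamma$. Put $J=\operatorname{tr}P_\star(1)\ge n$.

Apart from a last update to $\gamma=1$, each stage of discount annealing produces $K_k$ and $\gamma_{k+1}$ with

$$
\operatorname{tr}P(K_k,\gamma_k)\le\operatorname{tr}P_\star(\gamma_k)+n,\qquad\operatorname{tr}P(K_k,\gamma_{k+1})\ge\tfrac52\operatorname{tr}P(K_k,\gamma_k);\tag{5.1}
$$

see [9, (2.2) and (2.3)].

**Theorem 5.1.** *Let $0<\gamma_0<\dots<\gamma_N\le1$, and let (5.1) hold for $0\le k<N$. Then*

$$
N\le1+3n\log(2J)+9n\log(1/\gamma_0).
$$

*Proof. Step 1: changing the discount for a fixed feedback.* Fix $k$ and put

$$
P=P(K_k,\gamma_k),\qquad L=\sqrt{\gamma_k}(\mathbf A+\mathbf BK_k),\qquad W=\sum_{t\ge0}(L^t)^\top PL^t .
$$

Let $T=T_k\ge1$ be the least number with $W\preceq TP$. Since $\sum_t(L^t)^\top L^t\preceq P$, we have $T\le|P|\le2J$.

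For $x_t=L^tx_0$, put $\mathsf v_t=x_t^\top Px_t$ and $\mathsf w_t=x_t^\top Wx_t$. Then $\mathsf w_{t+1}=\mathsf w_t-\mathsf v_t\le(1-\frac1T)\mathsf w_t$. Let $\theta>0$ with $(\theta-1)(T-1)<1$. Summing by parts twice gives

$$
\begin{aligned}
x_0^\top P(K_k,\theta\gamma_k)x_0&=\sum_{t\ge0}\theta^t(\mathsf v_t-\mathsf v_{t+1})=\mathsf v_0+(\theta-1)\mathsf w_1+(\theta-1)^2\sum_{t\ge2}\theta^{t-2}\mathsf w_t\\
&\le\mathsf v_0+\frac{(\theta-1)\mathsf w_1}{1-(\theta-1)(T-1)} .
\end{aligned}
$$

We always have $\mathsf w_1\le(T-1)\mathsf v_0$, with equality for some unit vector $x_0=v$. Hence

$$
x_0^\top P(K_k,\theta\gamma_k)x_0\le\frac{\mathsf v_0}{1-(\theta-1)(T-1)}\qquad\text{if }\theta\ge1\text{ or }x_0=v.\tag{5.2}
$$

For $x_0=v$ we also have $(T-1)\mathsf v_0=\mathsf w_1\le T\mathsf v_1$. This gives

$$
v^\top Pv=\mathsf v_0\ge T(\mathsf v_0-\mathsf v_1)\ge T.\tag{5.3}
$$

*Step 2: the size of a step.* Put $\delta_k=1-\gamma_k/\gamma_{k+1}$. By (5.1) and (5.2), we have $\frac{\delta_k}{1-\delta_k}(T_k-1)\ge\frac35$. Consequently

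$$
\delta_kT_k\ge\tfrac35,\qquad\sum_k\delta_k\le\log(1/\gamma_0).\tag{5.4}
$$

*Step 3: growth of a determinant.* Let $M_k=P_\star(\gamma_k)+n\mathbf 1$. Fix $1\le k<N$, take $v$ from Step 1, and write $\delta=\delta_{k-1}$.

Since $P\succeq P_\star(\gamma_k)$, the first inequality in (5.1) gives $v^\top M_kv\ge\mathsf v_0$. By (5.2) with $\theta=1-\delta$, and by (5.3),

$$
v^\top M_{k-1}v\le\mathsf v_0\Bigl(\frac1{1+\delta(T_k-1)}+\frac n{T_k}\Bigr).
$$

Because $M_k\succeq M_{k-1}\succ0$, the quotient of their determinants is at least $v^\top M_kv/v^\top M_{k-1}v$. Therefore

$$
\log\frac{\det M_k}{\det M_{k-1}}\ge\log\bigl(1+\delta(T_k-1)\bigr)-n\Bigl(\frac1{T_k}+\delta\Bigr)\ge\log(1+\delta T_k)-\delta-n\bigl(\tfrac53\delta_k+\delta\bigr).
$$

By (5.4) and the weighted arithmetic-geometric mean inequality,

$$
1+\delta T_k\ge1+\frac35\,\frac{T_k}{T_{k-1}}\ge\frac85\Bigl(\frac{T_k}{T_{k-1}}\Bigr)^{3/8}.
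$$

Sum over $k$, and use $1\le T_k\le2J$ and $n^n\le\det M_k\le(2nJ)^n$. We obtain

$$
(N-1)\log\tfrac85\le\bigl(n+\tfrac38\bigr)\log(2J)+4n\log(1/\gamma_0),
$$

which implies the claim. $\square$

## 6. Conclusions

### 6.1. Scaling or shifting

Scaling the reaction term can turn a weakly controllable direction. The large gain computed for one value of $s$ then acts on the wrong direction at the next value. This already happens for a self-adjoint heat equation with three unstable modes and one actuator, and adapting the steps does not cure it.

Along the shifting path, stabilizability of the final pair is enough. For fixed $n$, $\Lambda$ and $\varpi$, adaptive steps give a count that is logarithmic in $\kappa$, while equal steps may need order $\sqrt{\Lambda\kappa}$. In the periodic case, no frozen-time system has to be stabilizable.

### 6.2. Open questions

We have counted Riccati equations, not the Newton iterations spent on each of them. Theorem 4.5 assumes exact solves and the identity as state weight, so it does not cover the finite-rank weights also considered in [11]. We do not know whether the term $\Lambda\varpi$ can be removed for periodic systems. We also leave open the exact worst-case order for the scaling path when all intermediate pairs are stabilizable.

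## References

[1] B. D. O. Anderson and J. B. Moore. Linear system optimisation with prescribed degree of stability. *Proc. IEE* 116 (1969), 2083–2087.

[2] R. Brody. Compact manifolds and hyperbolicity. *Trans. Amer. Math. Soc.* 235 (1978), 213–219.

[3] C. Chen, F. L. Lewis and B. Li. Homotopic policy iteration-based learning design for unknown linear continuous-time systems. *Automatica* 138 (2022), 110153.

[4] G. Da Prato and A. Ichikawa. Quadratic control for linear time-varying systems. *SIAM J. Control Optim.* 28 (1990), 359–381.

[5] P. Gahinet and A. J. Laub. Algebraic Riccati equations and the distance to the nearest uncontrollable pair. *SIAM J. Control Optim.* 30 (1992), 765–786.

[6] D. L. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13 (1968), 114–115.

[7] A. Lamperski. Computing stabilizing linear controllers via policy iteration. *Proc. 59th IEEE Conference on Decision and Control*, 2020.

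[8] C. Martin and R. Hermann. Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. *SIAM J. Control Optim.* 16 (1978), 743–755.

[9] J. C. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. arXiv:2110.06418, 2021.

[10] T. Reis. A Newton–Kleinman iteration for infinite-dimensional linear-quadratic optimal control. arXiv:2610.03242, 2026.

[11] S. S. Rodrigues. Stabilization of nonautonomous linear parabolic-like equations: oblique projections versus Riccati feedbacks. arXiv:2203.10019, 2022.

[12] F. Zhao, X. Fu and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335, 2022.
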